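# Structured Prediction under Edit Distance: A Sharp Factor of Two for One Chosen Score per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a sequence predictor can be trained under edit distance when the reference is hidden and each episode returns a single score. For references of length at most $n$ and a finite policy class $\Pi$, we find a threshold at approximation factor two.

Below two, essentially nothing beats trying the policies one at a time. For every fixed $\varepsilon>0$ there are binary problems, with $|\Pi|$ as large as $\exp(n^{\Omega(1/\log\log n)})$, on which factor $2-\varepsilon$ requires $|\Pi|/\mathrm{poly}(n)$ episodes. This holds when the score is the edit distance itself, and also when the learner adaptively chooses any score with polynomially many values.

At two, the dependence on $\Pi$ becomes logarithmic. Over any alphabet of size at most $n$, a learner that chooses one yes/no question per episode reaches twice the best loss in $\Pi$, plus $\varepsilon n$, in $\exp(O(\varepsilon^{-3}\log^6 n))\log(2|\Pi|)$ episodes. It needs no realizability assumption, but it is not computationally efficient. Whether observing only the edit distance suffices for factor two remains open.

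## 1 Introduction

Scoring a system's output is much cheaper than writing down the correct output. Bandit structured prediction (Chang et al., 2015; Sokolov et al., 2016) tries to exploit this by training on one score per prediction. Daumé, Langford & Sharaf (2018) proposed RESLOPE, which learns to split that score into per-step losses. In their experiments it recovered additive losses and degraded on non-additive ones. This leaves a basic question: for the non-additive losses that people actually use, is better credit assignment all that is missing, or does one score carry too little information?

We study this question for edit distance, the loss behind word and character error rates. Edit distance gives partial credit, is known to the learner, and is a sum of local costs along an alignment. It is therefore a natural candidate for a loss on which credit assignment should work. We prove two results.

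1. **One score per episode cannot efficiently beat factor two** (§4). On some binary problems, every learner suffers regret $\Omega(n)$ per episode for $\exp(n^{\Omega(1/\log\log n)})$ episodes. Replacing the loss by an engineered score with polynomially many values does not make a good policy learnable.
2. **One well-chosen bit per episode reaches factor two** (§3), up to an additive $\varepsilon n$. For alphabets of size at most $n$, this holds on every distribution. The number of episodes is quasi-polynomial in $n$ and logarithmic in the size of the policy class.

Both results count episodes and place no limit on computation.

## 2 Problem Formulation and Background

Fix an alphabet $\Sigma$ with $2\le|\Sigma|\le n$, and let $\mathcal Y$ be the set of strings of length at most $n$. We write $\mathrm{ED}$ for edit distance with unit-cost insertions, deletions and substitutions, and $\mathrm{LCS}$ for the length of a longest common subsequence. Logarithms are natural unless marked.

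An unknown distribution $\mathcal D$ generates an input $x$ from a countable set and a reference $y\in\mathcal Y$. A policy $\pi$ maps inputs to strings and has loss $J(\pi)=\mathbb E\,\mathrm{ED}(\pi(x),y)$. The learner knows a finite class $\Pi$ and is compared with $J^*=\min_{\pi\in\Pi}J(\pi)$. It may return a policy outside $\Pi$.

### 2.1 Feedback

In each episode a fresh pair $(x,y)$ is drawn. The learner sees $x$, chooses a *question*, and sees the answer. A question is a function of $y$ with at most $V$ values. Two cases matter most.

- **Episodic loss.** The learner predicts $\hat y$ and sees $\mathrm{ED}(\hat y,y)$. Any two references are within distance $n$, so $V=n+1$.
- **One chosen bit.** The learner picks $A\subseteq\mathcal Y$ and sees whether $y\in A$. This models unrestricted design of a binary reward.

### 2.2 Three Points of Comparison

With full supervision, empirical risk minimization reaches $J^*+\varepsilon n$ from $O(\varepsilon^{-2}\log(2|\Pi|))$ examples.

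Under Hamming loss on $\{\pm1\}^n$, episodic loss costs only a further $\mathrm{poly}(n)$ factor. A uniformly random $\hat y$ reveals $\langle\hat y,y\rangle$, and $\langle\hat y,y\rangle\hat y$ is an unbiased estimate of $y$.

Finally, for a distribution $\nu$ on $\mathcal Y$, let $\mathrm{opt}(\nu)=\min_s\mathbb E_{y\sim\nu}\mathrm{ED}(s,y)$. The empty string shows $\mathrm{opt}(\nu)\le n$, so every minimizer has length at most $2n$. The triangle inequality gives
$$\mathrm{opt}(\nu)\le\mathbb E_{y,y'\sim\nu}\mathrm{ED}(y,y')\le2\,\mathrm{opt}(\nu).\tag{1}$$
So when there is only one input, copying a single labeled example achieves factor two in expectation. Our lower bound says that polynomially many scores cannot guarantee a better factor than this one label.

## 3 Proposed Approach

### 3.1 Key Idea: Certifying a Model of the Reference

Suppose the learner believes that the reference is drawn from $\nu$, and predicts accordingly. It must rule out that some other string $s$ does much better, and there are too many strings to test separately. We show that one random question tests all of them at once, provided that "much better" means by more than a factor of two.

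For $\varepsilon\in(0,1)$, set
$$L=\lceil\log_2 2n\rceil,\quad \eta=\frac{\varepsilon}{46L},\quad C_0=\frac{9\log^2(n+1)}{2\eta^2},\quad B=LC_0+\log(|\Sigma|+1),\quad \lambda=e^{-2(B+1)/\eta}.$$
Then $\log(1/\lambda)=O(\varepsilon^{-3}\log^6n)$.

**Lemma 1.** *For every $\nu$ there are a distribution $\mathcal T_\nu$ on subsets of $\mathcal Y$ and weights $w_\nu(s,A)\in[0,1]$ such that, for all strings $s$ and all $y\in\mathcal Y$,*
$$\mathrm{opt}(\nu)\le2\,\mathrm{ED}(s,y)+42\eta Ln+\frac{2n}{\lambda\eta}\,g_\nu(s,y),\tag{2}$$
*where $g_\nu(s,y)=\mathbb E_{A\sim\mathcal T_\nu}\big[w_\nu(s,A)\,(\mathbf 1[y\in A]-\nu(A))\big]$.*

The function $g_\nu$ is a weighted residual: the observed answer minus the answer the model predicts. The proof is in Appendix A.

### 3.2 The Learner

The learner keeps a model $\nu_x$ for every input and corrects it whenever a residual is positive on average. For failure probability $\delta$, set
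$$\alpha=\lambda\eta^2,\qquad R=\lceil8\alpha^{-2}\log|\mathcal Y|\rceil+1,\qquad m_0=\lceil32\alpha^{-2}\log(2R(|\Pi|+1)/\delta)\rceil.$$

**Algorithm 1.** Start with every $\nu_x$ uniform. Repeat at most $R$ times:

1. Let $\hat\pi(x)$ attain $\mathrm{opt}(\nu_x)$. Define $g_\pi(x,y)=g_{\nu_x}(\pi(x),y)$ for $\pi\in\Pi$, and $g_0(x,y)=\big(\mathrm{ED}(\hat\pi(x),y)-\mathrm{opt}(\nu_x)\big)/(2n)$.
2. For $m_0$ episodes, draw $A\sim\mathcal T_{\nu_x}$ and ask whether $y\in A$. Estimate each $\mathbb Eg_\pi$ by averaging $w_{\nu_x}(\pi(x),A)(\text{answer}-\nu_x(A))$.
3. For $m_0$ episodes, draw $k$ uniformly from $\{1,\dots,2n\}$ and ask whether $\mathrm{ED}(\hat\pi(x),y)\ge k$. Estimate $\mathbb Eg_0$ by averaging $\text{answer}-\mathrm{opt}(\nu_x)/(2n)$.
4. If every estimate is at most $3\alpha/4$, return $\hat\pi$. Otherwise take a $g$ with a larger estimate and update $\nu_x(y)\propto\nu_x(y)e^{\alpha g(x,y)/2}$ for all $x$.

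### 3.3 Theoretical Analysis

**Theorem 1.** *Let $2\le|\Sigma|\le n$ and $\varepsilon,\delta\in(0,1)$. For every $\mathcal D$ and finite $\Pi$, Algorithm 1 uses one chosen bit in each of at most*
$$\exp\big(O(\varepsilon^{-3}\log^6n)\big)\cdot\log(2|\Pi|/\delta)$$
*episodes. With probability at least $1-\delta$, it returns $\hat\pi$ with $J(\hat\pi)\le2J^*+\varepsilon n$.*

The proof is in Appendix B.

## 4 Below Factor Two

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,\gamma,C,n_0>0$ such that the following holds whenever $n\ge n_0$ and $n\le m\le\exp(n^{c/\log\log n})$. There are a class $\Pi$ of at most $m$ policies and a finite family of distributions, with one input and references in $\{0,1\}^n$. When $\mathcal D$ is drawn uniformly from this family, every learner that asks $V$-valued questions for $T\ge1$ episodes satisfies*
$$\Pr\big[J(\hat\pi)<(2-\varepsilon)J^*+\gamma n\big]\le C\log^2n\,\sqrt{TV/m}.$$

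With episodic loss, $\Omega(m/(n\log^4n))$ episodes are therefore necessary. Evaluating every policy separately takes $O(m\log m)$, so the bound is tight up to a $\mathrm{poly}(n)$ factor. With $V=2$, the theorem shows that the factor in Theorem 1 cannot be lowered.

**Corollary 1.** *In the setting of Theorem 2, there is $c'>0$ depending only on $\varepsilon$ such that, for $T\le c'm/(n\log^4n)$, every learner with episodic loss has expected regret at least $\gamma nT/2$ on some member of the family.*

The proof hides a system of linear equations inside edit distance.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c,\gamma_0>0$ such that the following holds for all large $n$. There are a field $\mathbb F$ of size $q\in[3,\log^2n]$, an integer $k\ge n^{c/\log\log n}$, a number $\Delta\ge\gamma_0n$, and maps $X:\mathbb F^k\to\{0,1\}^n$ and $Y:\mathbb F^k\times\mathbb F\to\{0,1\}^n$ such that, for all $a,b$ and all $\beta\ne\beta'$,*
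$$\mathrm{ED}\big(X(a),Y(b,\langle a,b\rangle)\big)\le\Delta,\qquad \mathrm{ED}\big(Y(b,\beta),Y(b,\beta')\big)\ge(4-\varepsilon)\Delta.$$

Think of $Y(b,\beta)$ as the equation $\langle a,b\rangle=\beta$. If references are random equations satisfied by a secret $a$, then $X(a)$ has loss at most $\Delta$. One score per equation reveals almost nothing about $a$. Against uniformly random equations, the second inequality forces every string to have loss at least $(2-\varepsilon/2)\Delta$.

The same construction limits the additive representations that edit distance can have. For comparison, binary Hamming loss is exactly a sum of $2n$ products.

**Corollary 2.** *There are $c,\gamma>0$ such that, for large $n$, if $|\mathrm{ED}(s,y)-\sum_{j=1}^ru_j(s)v_j(y)|\le\gamma n$ for all $s,y\in\{0,1\}^n$, then $r\ge\exp(n^{c/\log\log n})$.*

Theorem 3 is proved in Appendix C. Theorem 2 and the corollaries are proved in Appendix D.

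## 5 Related Work and Discussion

The guarantees of Chang et al. (2015) and Daumé et al. (2018) compare with a reference policy and with one-step deviations. Theorem 2 shows that under edit distance they cannot be upgraded to global guarantees at a cost polynomial in $n$ and $\log|\Pi|$. Cortes et al. (2019) handle count-based non-additive gains under bandit feedback, and use a bandit over all paths for arbitrary gains. Shibukawa et al. (2025) bound surrogate regret in bandit structured prediction. Jia et al. (2025) and F. Chen et al. (2025) show that outcome feedback suffices under coverage and realizability conditions. The latter also prove an exponential lower bound for a purpose-built reward class. Our lower bound concerns a fixed standard loss and allows the learner to redesign the score.

The proof of Lemma 1 uses conditioning to remove correlations, as in Raghavendra & Tan (2012). It was suggested by the theorem of Kelley, Lovett & Meka (2024) that products of well-spread matrices are nearly uniform. Combining minimax with multiplicative weights follows the theory of statistical queries (Feldman, 2017). The new ingredient is Lemma 3, which conditions recursively along an alignment while its information costs only add across scales.

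The hardness of linear equations under limited feedback is classical (Blum et al., 1994; Steinhardt et al., 2016). Theorem 3 combines several known tools:

- sum-check for inner products (Lund et al., 1992; Aaronson & Wigderson, 2009), in a folding form like that of Bootle et al. (2016);
- recursive cyclic shifts (Andoni, Krauthgamer & Onak, 2010);
- quotients by linear codes (Khot & Naor, 2006);
- alphabet reduction by random codes (see Bhattacharya et al., 2024).

L. Chen et al. (2019) encode interactive proofs in LCS with a multiplicative gap. We need a gap linear in the string length, and obtain it by encoding the prover's messages as cheap rotations.

Our hard distributions are artificial and the constant $\gamma$ is small, so Theorem 2 does not predict failure on natural language. It shows that a polynomial guarantee below factor two needs an assumption on the references or the policy class. Theorem 1 uses questions that may be expensive to describe and answer. We do not know whether episodic loss alone reaches factor two in quasi-polynomially many episodes, or whether polynomially many chosen bits suffice.

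## A Proof of Lemma 1

Let $S$ be a finite-valued random variable, each value of which specifies a distribution $P_S$ on $\mathcal Y$. Draw $y\sim P_S$.

A *summary* is a finite-valued random variable $z$ that is independent of $y$ given $S$. Its *cost* is the mutual information $I(z;S)$, and $P_z$ denotes the law of $y$ given $z$. A summary $z'$ *refines* $z$ if $z$ is a function of $z'$. The next two lemmas assume
$$\mathbb E_z\,\mathrm{TV}(P_z,\nu)\le\eta\quad\text{for every summary }z\text{ of cost at most }B.\tag{3}$$

**Lemma 2.** *Assume (3). Let $\tau$ be a function of $(S,y)$ with at most $(n+1)^3$ values, and let $u=(y,\tau)$. For a summary $z$, let $\mathrm{Pair}(z)$ be the law of two copies of $u$ drawn independently given $z$. Then every summary has a refinement $z^+$, costing at most $C_0$ more, such that*
$$\mathrm{TV}\big(\mathrm{Pair}(z'),\mathrm{Pair}(z^+)\big)\le5\eta$$
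*for every refinement $z'$ of $z^+$ of cost at most $B$.*

*Proof.* A *surrogate* for a summary $z'$ is a pair $\tilde u=(\tilde y,\tilde\tau)$ generated from $z'$ with fresh randomness. We draw $\tilde y\sim\nu$, and then draw $\tilde\tau$ from the law of $\tau$ given $z'$ and $y=\tilde y$. This law is chosen arbitrarily where it is undefined. If $z'$ costs at most $B$, then by (3), exchanging a fresh copy of $u$ given $z'$ for a surrogate changes the joint law with $z'$ by at most $\eta$.

Starting from the given summary $z$, repeat the following step while possible. If some refinement $z'$ of cost at most $B$ has a surrogate with $I(\tau;\tilde u\mid y,z)>2\eta^2$, replace $z$ by $(z,\tilde u)$ and discard $z'$.

Each step lowers $H(\tau\mid y,z)\in[0,3\log(n+1)]$ by more than $2\eta^2$. Since $\tilde y$ is independent of $z'$, each step raises the cost by
$$I(\tilde u;S\mid z)\le I(\tilde u;z'\mid z)=I(\tilde\tau;z'\mid z,\tilde y)\le3\log(n+1).$$
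So the process stops at some $z^+$, having added cost at most $C_0$.

Let $z'$ refine $z^+$ and cost at most $B$. Realize $\mathrm{Pair}(z')$ as $(u',u)$, where $u'$ is a fresh copy given $z'$. Each of the following changes moves the law by at most $\eta$.

1. Replace $u'$ by a surrogate $\tilde u$ for $z'$.
2. Redraw $\tau$ from its law given $(y,z^+)$. This uses Pinsker's inequality and $I(\tau;\tilde u\mid y,z^+)\le2\eta^2$.
3. Before drawing $\tau$, replace $y$ by an independent draw from $\nu$. This uses (3) for $z'$, since $(z^+,\tilde u)$ is generated from $z'$.
4. The second coordinate is now a surrogate for $z^+$. Replace it by a fresh copy of $u$ given $z^+$.
5. Replace $\tilde u$ by a fresh copy of $u$ given $z'$.

Given $z^+$, the coordinates are now independent copies of $u$. Their law is $\mathrm{Pair}(z^+)$. ∎

**Lemma 3.** *Under (3), $\ \mathbb E_{y,y'\sim\nu}\mathrm{ED}(y,y')\le2\,\mathbb E\,\mathrm{opt}(P_S)+42\eta Ln$.*

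*Proof.* For each value of $S$, fix an optimal string for $P_S$. Write it as $s_1\cdots s_{2^L}$, where each $s_j$ is a symbol or is empty. For each $(S,y)$, fix an optimal alignment, which cuts $y$ into pieces $y_1\cdots y_{2^L}$ with $\mathrm{ED}(s,y)=\sum_j\mathrm{ED}(s_j,y_j)$.

Put a complete binary tree over the indices. For a node $v$, let $|v|$ be its number of leaves and $y_v$ the concatenation of their pieces. Let $\delta_v=\sum_{j\in v}\mathbb E\,\mathrm{ED}(s_j,y_j)$. For two copies $(S,y)$ and $(S',y')$, define
$$d_v=\max\big\{\mathrm{ED}(y_v,y'_v),\ |y_v|+|y'_v|-2|v|\big\}.$$
Let $\Phi_v(z)=\mathbb E\,d_v$ when the copies are drawn independently given $z$. We use two facts.

- (a) If $v$ has children $v_0,v_1$, then $d_v\le d_{v_0}+d_{v_1}$.
- (b) The quantity $|y_v|+|y'_v|-d_v$ lies in $[0,2|v|]$, and $\mathbb E(|y_v|+|y'_v|)$ does not depend on the choice of $z$.

**Claim.** If $v$ has depth $h$, then every summary $z$ of cost at most $hC_0$ has a refinement $z'$ of cost at most $B$ with
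$$\Phi_v(z')\le2\delta_v+10\eta|v|(L-h).$$

For a leaf $j$, take $z'=(z,s_j)$, which costs at most $B$. Both copies now have the same $s_j$. The triangle inequality and $\mathrm{ED}(s_j,y_j)\ge|y_j|-1$ give $d_j\le\mathrm{ED}(s_j,y_j)+\mathrm{ED}(s_j,y'_j)$. Hence $\Phi_j(z')\le2\delta_j$.

For an internal node, let $\tau$ list the three cut points that delimit $y_{v_0}$ and $y_{v_1}$. Lemma 2 gives $z^+$ of cost at most $(h+1)C_0\le B$. Apply the induction hypothesis to $z^+$ separately at each child, obtaining refinements $z_0$ and $z_1$. By Lemma 2 and (b),
$$\Phi_{v_i}(z^+)\le\Phi_{v_i}(z_i)+10\eta|v_i|.$$
Summing and using (a) proves the claim with $z'=z^+$.

Apply the claim at the root, starting from a constant summary. There $d_v\ge\mathrm{ED}(y,y')$ and $|v|\le4n$. By (3), replacing both references by independent draws from $\nu$ changes their expected distance by at most $2\eta n$. The total error is at most $40\eta Ln+2\eta n\le42\eta Ln$. ∎

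*Proof of Lemma 1.* Call a distribution $P$ *easy* if $2\,\mathrm{opt}(P)+42\eta Ln<\mathrm{opt}(\nu)$. Say that $A$ *exposes* $P$ if $P(A)-\nu(A)>\eta/2$.

Let $P_S$ be drawn from any finitely supported prior on easy distributions. We claim that some $A$ exposes $P_S$ with probability at least $\lambda$. Suppose not. Take a summary $z$ of cost at most $B$, and choose $A_z$ with $\mathrm{TV}(P_z,\nu)=P_z(A_z)-\nu(A_z)$. The event that $A_z$ exposes $P_S$ has probability less than $\lambda$ under the product of the marginals of $z$ and $S$. By data processing for relative entropy, its true probability is at most
$$\frac{B+\log2}{\log(1/\lambda)}\le\frac\eta2.$$
Therefore $\mathbb E\,\mathrm{TV}(P_z,\nu)=\mathbb E[P_S(A_z)-\nu(A_z)]\le\eta$, so (3) holds. Lemma 3 and (1) then contradict easiness.

There are finitely many sets $A$, and $P$ matters only through which sets expose it. The minimax theorem therefore gives a distribution $\mathcal T_\nu$ that exposes each easy $P$ with probability at least $\lambda$. If no $P$ is easy, take any $\mathcal T_\nu$.

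Now fix $s$. For each $P$, some $w(s,\cdot)$ with values in $[0,1]$ makes (2) hold on average over $y\sim P$:

- If $P$ is not easy, take $w=0$.
- If $P$ is easy, take $w(s,A)=\mathbf 1[A\text{ exposes }P]$. Then $\mathbb E_Pg_\nu\ge\lambda\eta/2$, so the last term of (2) averages at least $n\ge\mathrm{opt}(\nu)$.

The averaged right side of (2) is affine in each of $w$ and $P$. A second use of the minimax theorem gives one $w(s,\cdot)$ that works for every $P$, including point masses. ∎

## B Proof of Theorem 1

The estimates in steps 2 and 3 are averages of unbiased samples in $[-1,1]$. For step 3 this uses $\mathrm{ED}(\hat\pi(x),y)\le2n$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all estimates in all rounds are accurate to within $\alpha/4$. Assume this event.

The potential $\mathbb E_{\mathcal D}[-\log\nu_x(y)]$ is nonnegative and starts at $\log|\mathcal Y|$. An update uses a function $g$ with $\mathbb E_{\mathcal D}\,g>\alpha/2$. This function lies in $[-1,1]$ and has mean zero under each $\nu_x$. By Hoeffding's lemma, the logarithm of each normalizer is at most $\alpha^2/8$. The potential therefore falls by at least $\alpha^2/4-\alpha^2/8=\alpha^2/8$, and the algorithm returns within $R$ rounds.

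When it returns, every true mean is at most $\alpha$. For any $\pi\in\Pi$, Lemma 1 gives
$$J(\hat\pi)\le\mathbb E\,\mathrm{opt}(\nu_x)+2n\alpha\le2J(\pi)+42\eta Ln+2\eta n+2n\alpha\le2J(\pi)+\varepsilon n.$$
At most $2Rm_0$ episodes are used, which is the stated bound. ∎

## C Proof of Theorem 3

Fix an integer $t\ge13/\varepsilon$, and let $\theta=1/t$ and $Q=15t^4$. Implicit constants in this appendix depend only on $t$.

### C.1 From Games to Strings

Fix a prime $p$ and finite ordered *coin sets* $R_1,\dots,R_M$, each of size at least three. A *table* $f$ assigns a symbol to each sequence $(i_1,r_1,\dots,i_M,r_M)$ of *offsets* $i_l\in\mathbb F_p$ and *coins* $r_l\in R_l$. Let $f[i,r]$ be the table obtained by fixing the first round.

When no rounds remain, put $U(f,g)=D(f,g)=\mathbf 1[f\ne g]$. Otherwise, with uniform expectations, put
$$U(f,g)=\min_j\ \mathbb E_{i,r}\,U(f[i,r],g[i+j,r]),$$
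$$D(f,g)=\min\Big\{\tfrac13,\ \min_{i,i'}\ \mathbb E_r\,D(f[i,r],g[i',r])\Big\}.$$

Fix an integer $K\ge1$, and define a string $W(f)$ recursively. When no rounds remain, it is the single symbol $f$. Otherwise, *block* $i$ is the concatenation over $r\in R_1$, in order, of the strings $W(f[i,r])$, with each symbol $\sigma$ replaced by the tagged symbol $(r,\sigma)$. Then $W(f)$ is the sequence of blocks $0,\dots,p-1$, repeated $K$ times. Its length is $N=\prod_l(Kp|R_l|)$.

**Lemma 4.** *The string $W(g)$ can be turned into $W(f)$ with at most $U(f,g)N$ substitutions and at most $2MN/K$ insertions and deletions. Moreover, $\mathrm{LCS}(W(f),W(g))\le(1-D(f,g))N$.*

*Proof.* We use induction on $M$. The case $M=0$ is immediate.

For the first statement, let $j\in\{0,\dots,p-1\}$ attain the minimum in $U$. Rotate $W(g)$ left by $j$ blocks, using at most $2N/K$ insertions and deletions. Now $g[i+j,r]$ faces $f[i,r]$, and every pair $(i,r)$ occurs equally often. Apply the induction hypothesis to each facing pair.

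For the second statement, write $D=D(f,g)$ and $\rho=|R_1|$, and let $\rho N'$ be the block length. View a common subsequence as a non-crossing matching of symbols. Join two blocks, one from each string, if they contain a matched pair. We show that a connected component with $u$ blocks of one string and $v$ of the other contains at most $(1-D)\rho N'(u+v)/2$ matched pairs. Summing over components then finishes the proof. Isolated blocks contribute no pairs.

If $u=v=1$, only equal tags can match. Applying the induction hypothesis tag by tag gives at most $(1-D)\rho N'$ pairs.

If $u+v\ge3$, list the component's matched pairs from left to right. Consecutive pairs share a block, because otherwise the non-crossing property would disconnect the component. Tags do not decrease within a block, so they do not decrease along the list. On the side with $w=\min(u,v)$ blocks, the pair (block, tag) is monotone in both coordinates, so it takes at most $w+\rho-1$ values. There are thus at most $(w+\rho-1)N'$ matched pairs.

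It remains to check $w+\rho-1\le\frac23\rho\cdot\frac{u+v}2$, since $D\le1/3$. For $w=1$ this follows from $u+v\ge3$. For $w\ge2$ and $\rho\ge3$ we have $w+\rho-1\le\frac23w\rho$. ∎

We may also use an offset in an $\mathbb F_p$-vector space. Give each coordinate its own round, and give every round but the last an ignored three-valued coin. By the definitions, $U$ is then at most its average after any fixed vector shift $j$, and the formula for $D$ holds with $i,i'$ ranging over vectors.

### C.2 A Game for Inner Products

A *point* is a pair $(a,\alpha)$ and a *line* is a pair $(b,\beta)$, each consisting of a vector and a scalar over a field. They are *incident* if $\beta-\alpha=\langle a,b\rangle$. Two lines are *parallel* if they have the same vector and different scalars.

Let $h$ be large. Choose a prime $p\in[h^{1/3},2h^{1/3}]$, and let $q=p^4$. Each point or line of dimension $2^h$ over $\mathbb F_q$ defines a table: the offsets and coins transform it by the steps below, and the last step outputs a symbol.

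**Folding over a field $\mathbb K$.** The offset is $(i_0,i_2)\in\mathbb K^2$ and the coin is $r\in\mathbb K$. Split the vector into halves, and map
$$((a_0,a_1),\alpha)\mapsto(a_0+ra_1,\ i_0+r\alpha+r^2i_2),$$
$$((b_0,b_1),\beta)\mapsto(rb_0+b_1,\ i_0+r\beta+r^2i_2).$$
We have
$$\langle a_0+ra_1,\ rb_0+b_1\rangle=\langle a_0,b_1\rangle+r\langle a,b\rangle+r^2\langle a_1,b_0\rangle.$$
So shifting the line's offset by $j=(\langle a_0,b_1\rangle,\langle a_1,b_0\rangle)$ keeps an incident pair incident for every offset and coin.

For parallel lines with arbitrary offsets, the new scalars differ by a polynomial in $r$ of degree at most two with nonzero linear coefficient. The lines stay parallel with probability at least $1-2/|\mathbb K|$.

**Projection.** This step takes dimension one over $\mathbb F_q$ to dimension four over $\mathbb F_p$. The offset is ignored, and the coin is a uniform $\mathbb F_p$-linear map $r:\mathbb F_q\to\mathbb F_p$. Fix a basis $e_1,\dots,e_4$, write $b=\sum_lb_le_l$, and map
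$$(a,\alpha)\mapsto\big((r(ae_l))_l,\ r(\alpha)\big),\qquad(b,\beta)\mapsto\big((b_l)_l,\ r(\beta)\big).$$
Incidence is always preserved. Parallel lines stay parallel with probability $1-1/p$.

**Output.** Consider the bipartite incidence graph of the one-dimensional points and lines over $\mathbb F_p$. Its edge set $E$ has size $p^3$. It is connected, because every point lies on a line and any two lines with different vectors meet. Parallel lines have no common neighbor, so their distance is at least four.

Orient the edges, and let $\partial$ be the boundary map from $\mathbb F_p^E$ to functions on vertices. For each vertex $u$, fix a unit flow $\phi_u$ from a common root to $u$. The offset is $i\in\ker\partial$ and the coin is uniform in $\{1,\dots,t\}^E$. The output for $u$ is the vector $\phi_u+i$, with every edge whose coin entry is not $1$ set to zero.

If $u,u'$ are incident, some $j\in\ker\partial$ makes $\phi_{u'}+j-\phi_u$ supported on the single edge $uu'$. The outputs then differ with probability $\theta$.

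If $u,u'$ are parallel, then for any offsets the two vectors differ by a flow with boundary $\mathbf 1_{u'}-\mathbf 1_u$. A boundary sums to zero on each component of the flow's support, so the support connects $u$ to $u'$ and has at least four edges. The outputs differ with probability at least $1-(1-\theta)^4$, which lies between $4\theta-6\theta^2$ and $4\theta<1/3$.

**The whole game.** Perform $h$ foldings over $\mathbb F_q$, one projection, two foldings over $\mathbb F_p$, and the output step. The probabilities of losing parallelism sum to at most $2h/q+5/p\le7/p$. Take $h$ large enough that $p\ge28t$. Backward induction gives
$$U\le\theta\ \text{ for incident pairs},\qquad D\ge(1-7/p)\big(1-(1-\theta)^4\big)\ge4\theta-7\theta^2\ \text{ for parallel lines}.\tag{4}$$
There are $M\le8h+5+p^3=O(h)$ rounds. Set $K=(2Q+4)Mt^2$. Then the length $N$ and the size of the tagged alphabet $\Gamma$ are both $\exp(O(h\log h))$.

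### C.3 Reducing the Alphabet

**From $\Gamma$ to $Q$ symbols.** Let $\ell$ be a multiple of $t^2$ with $\theta^2\ell\ge2\log_2|\Gamma|$. Two random words in $[Q]^\ell$ have a common subsequence of length $\theta^2\ell$ with probability at most
$$\binom{\ell}{\theta^2\ell}^2Q^{-\theta^2\ell}\le(e^2/15)^{\theta^2\ell}\le|\Gamma|^{-2}.$$
So there is a code $\mathrm{Enc}:\Gamma\to[Q]^\ell$ whose distinct codewords have LCS at most $\theta^2\ell$. Applied symbol by symbol to strings $w,w'$ of length $N$, it satisfies
$$\mathrm{LCS}(\mathrm{Enc}(w),\mathrm{Enc}(w'))\le\ell\,\mathrm{LCS}(w,w')+2\theta^2N\ell.\tag{5}$$
To see this, note that a non-crossing matching joins fewer than $2N$ pairs of codewords. Pairs encoding different symbols contribute at most $\theta^2\ell$ each. Pairs encoding equal symbols form a bipartite graph, every matching of which is a common subsequence of $w$ and $w'$. By Kőnig's theorem, this graph is covered by at most $\mathrm{LCS}(w,w')$ codewords, each containing $\ell$ symbols.

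**From $Q$ symbols to bits.** For $\sigma\in[Q]$, let
$$\mathrm{Bin}(\sigma)=1\,0^\sigma\,1\,0^{2Q+1-\sigma}\,1.$$
These words have length $2Q+4$, and any two differ in two positions. We claim
$$\mathrm{ED}(\mathrm{Bin}(w),\mathrm{Bin}(w'))\ge2\big(|w|-\mathrm{LCS}(w,w')\big).\tag{6}$$
An optimal alignment cuts $\mathrm{Bin}(w')$ into consecutive pieces $Z_i$, with total cost $\sum_i\mathrm{ED}(\mathrm{Bin}(w_i),Z_i)$. Suppose term $i$ is at most one. The edit cannot delete or change the middle $1$, because $\mathrm{Bin}(w')$ has no run of $2Q+1$ zeros. So $Z_i$ contains $10^{w_i}1$ or $10^{2Q+1-w_i}1$. Either pattern includes the middle $1$ of a block with $w'_j=w_i$. The pieces are disjoint and ordered, so these pairs $(i,j)$ form a common subsequence. Every other term is at least two, which proves (6).

### C.4 Completing the Construction

Let $X(a)$ and $Y(b,\beta)$ be the images under $\mathrm{Bin}\circ\mathrm{Enc}\circ W$ of the tables for the point $(a,0)$ and the line $(b,\beta)$.

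By Lemma 4 and (4), an incident pair has edit distance at most
$$2\theta N\ell+(2Q+4)\frac{2M}KN\ell=2\theta(1+\theta)N\ell=:\Delta.$$
By Lemma 4 and (4)–(6), parallel lines have edit distance at least
$$2(4\theta-9\theta^2)N\ell\ge(4-13\theta)\Delta\ge(4-\varepsilon)\Delta.$$

With the smallest admissible $\ell$, the binary length is at most $\exp(C_1h\log h)$ for a constant $C_1\ge1$. Given a large $n$, take $h=\lfloor\log n/(C_1\log\log n)\rfloor$, and then the largest admissible $\ell$ with $(2Q+4)N\ell\le n$. The strings have length at least $n/2$, so $\Delta\ge\theta n/(2Q+4)$. Pad them to length $n$ with a common suffix, which preserves edit distance. Finally, $k=2^h\ge n^{c/\log\log n}$ and $q=O(h^{4/3})\le\log^2n$. ∎

## D Proofs of Theorem 2 and Its Corollaries

Take the construction of Theorem 3, and restrict $a$ and $b$ to their first $d\le k$ coordinates. Let $P_\circ$ be the uniform law of $(b,\beta)\in\mathbb F^d\times\mathbb F$. Let $P_a$ be its restriction to $\beta=\langle a,b\rangle$, normalized. Write $\zeta=q^{1-d}$.

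**Lemma 5.** *For every real function $g$ of $(b,\beta)$ and uniform $a\in\mathbb F^d$,*
$$\mathbb E_a\big(\mathbb E_{P_a}g-\mathbb E_{P_\circ}g\big)^2\le\zeta\,\mathbb E_{P_\circ}g^2.$$

*Proof.* The difference is the inner product in $L_2(P_\circ)$ of $g$ with $\chi_a=q\mathbf 1[\beta=\langle a,b\rangle]-1$. Two distinct vectors both satisfy a random equation with probability $q^{-2}$. So the $\chi_a$ are orthogonal, and each has squared norm $q-1$. Apply Bessel's inequality. ∎

*Proof of Theorem 2.* Take $d=\lfloor\log_qm\rfloor\in[1,k]$, so that $\zeta\le\min\{1,\log^4n/m\}$. Let $\Pi$ consist of the constant policies $X(a)$. Put $\xi=\varepsilon\Delta/(8n)$ and $\gamma=\varepsilon\gamma_0/8\le\xi$. In instance $a$, the reference is $Y(b,\beta)$ with $(b,\beta)\sim(1-\xi)P_a+\xi P_\circ$. Then
$$J^*\le\Delta+\xi n=(1+\varepsilon/8)\Delta.$$

*A fixed output rarely succeeds.* Fix any string $s$. Averaging the triangle inequality over pairs $\beta\ne\beta'$ gives
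$$\mathbb E_{P_\circ}\mathrm{ED}(s,Y(b,\beta))\ge(2-\varepsilon/2)\Delta.$$
After subtracting its minimum, this distance lies in $[0,n]$. By Lemma 5 and Markov's inequality, for all but a $\zeta/\xi^2$ fraction of the instances,
$$J(s)\ge(2-\varepsilon/2)\Delta-\xi n=(2-5\varepsilon/8)\Delta\ge(2-\varepsilon)J^*+\gamma n.$$

*The answers reveal little.* Fix a question. Let $\mu$ and $\mu_a$ be the laws of its answer under $P_\circ$ and $P_a$, and let $\mu'_a=(1-\xi)\mu_a+\xi\mu$. Bound relative entropy by the chi-squared divergence, use $\mu'_a\ge\xi\mu$, and apply Lemma 5 to the indicator of each answer:
$$\mathbb E_a\mathrm{KL}(\mu\,\|\,\mu'_a)\le\frac1\xi\sum_{v:\,\mu(v)>0}\frac{\mathbb E_a(\mu_a(v)-\mu(v))^2}{\mu(v)}\le\frac{V\zeta}\xi.$$
Now run the learner under $P_\circ$, including its random seed in the transcript. This run is independent of $a$. By the chain rule, its relative entropy to the run on instance $a$ averages at most $TV\zeta/\xi$. Pinsker's inequality then bounds the success probability by
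$$\frac\zeta{\xi^2}+\sqrt{\frac{TV\zeta}{2\xi}}\le C\log^2n\,\sqrt{TV/m}.\qquad∎$$

*Proof of Corollary 1.* Regard each prediction as the output of a learner that has used at most $T$ episodes with $V=n+1$. For small enough $c'$, Theorem 2 shows that its loss exceeds $J^*$ by at least $\gamma n$, except with probability at most $\gamma/4$. The excess is never below $-n$. The expected regret per episode, averaged over instances, is therefore at least $\gamma n/2$. ∎

*Proof of Corollary 2.* Use Theorem 3 with $\varepsilon=1/2$ and $d=k$, and set $\gamma=\gamma_0/4$. By the triangle inequality, $\mathrm{ED}(X(a),Y(b,\beta))\ge2\Delta$ whenever $\beta\ne\langle a,b\rangle$.

Let $G_a(b,\beta)$ be the given approximation evaluated at $(X(a),Y(b,\beta))$. Its error is at most $\Delta/4$, so $|G_a|\le2n$ and
$$\mathbb E_{P_\circ}G_a-\mathbb E_{P_a}G_a\ge(1-1/q)\Delta/2\ge\Delta/4.$$
All the $G_a$ lie in one subspace of $L_2(P_\circ)$ of dimension at most $r$. Expand them in an orthonormal basis, average over $a$, and apply Cauchy–Schwarz and Lemma 5. This gives $\Delta/4\le2n\sqrt{r\zeta}$. Hence $r\ge(\gamma_0/8)^2q^{k-1}$, which is the claim after decreasing $c$. ∎
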